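# Sharp Limits on Realizing the PID–ADRC Formula with a Time-Varying Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A formula of Zhong, Huang and Guo identifies active disturbance rejection control (ADRC) with a proportional-integral-derivative (PID) controller tuned by one bandwidth. Every sufficiently large constant bandwidth regulates their class of second-order Lipschitz uncertain plants with measured state. This paper determines how far that result extends to a time-varying bandwidth, for linear realizations of the formula whose state is not reset. At high bandwidth, we find the exact threshold on the ratio of largest to smallest bandwidth for the reduced-order extended state observer and for the parallel PID. At critical damping it is 11.016…. When the assigned poles are complex, we prove that every one-state realization has a finite threshold, and we identify an optimal one. For plants of any order, the least number of states that allows an unlimited ratio is one if some assigned pole is real, and two otherwise. For second-order plants, the unlimited ratio is obtained above an explicit bandwidth.

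## 1 Introduction

The ability of PID control to handle nonlinear uncertainty is now well understood when the gains are constant. Zhao and Guo [2] gave an explicit region of gains that regulate a class of second-order uncertain plants globally. Zhao, Zhu and Guo [3] recently proved that the Routh–Hurwitz conditions for one linear plant give the exact region, and Zhao [4] obtained exact regions for multivariable classes.

ADRC [5] estimates the uncertainty by an extended state observer (ESO), which is usually tuned through a single bandwidth [6]. Zhong, Huang and Guo [1] found that ADRC with a reduced-order ESO is a PID controller whose gains are affine in this bandwidth. They proved global regulation for every bandwidth above an explicit bound, and recommended raising it to improve performance. It is natural to ask whether such a lower bound still suffices when the bandwidth is changed during operation, as is done to balance accuracy against noise [7, 8].

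The realization of a scheduled controller is known to matter. Velocity implementations [9] and corrections of the observer state [10] are used for this reason. For a known linear plant, there are realizations, generally of higher order, that are stable under arbitrary switching [11, 12]. These constructions do not tell how much variation the controllers of [1] tolerate, or whether extra states are unavoidable.

We answer both questions for linear realizations without resets. First, we give the exact high-bandwidth limits on the range and on the rate of tuning for the ESO and the parallel PID. Second, for complex assigned poles, we prove a sharp limit on the range that holds for all one-state realizations. Third, we determine, for every plant order, the least number of states that removes the limit.

The planar part of the analysis uses the worst-trajectory method [13, 14], whose two-matrix case is settled in [14]. Here the intermediate bandwidths give matrices outside the segment joining the two extreme ones, and they must be covered as well. Moreover, switching on the fast time scale can invalidate a singular perturbation reduction [15]. We handle this by passing the bandwidth through a logistic filter.

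Section 2 formulates the problem, and Section 3 states the results. Numerical examples and conclusions follow in Sections 4 and 5. All proofs are in Appendix A.

## 2 Problem Description

As in [1], the plant is
$$\dot x_1=x_2,\qquad \dot x_2=f(x_1,x_2,t)+u,\tag{1}$$
and both states are measured. The unknown function belongs to the class $\mathcal F$ of all $f=h(x_1,x_2)+w(t)$ with $h,w\in C^1$ and
$$|\partial h/\partial x_1|\le L_1,\quad |\partial h/\partial x_2|\le L_2,\quad |w|,|\dot w|\le L_3,\quad w(\infty)\text{ exists},$$
where $L_1,L_2,L_3>0$. The reference $r\in C^2$ satisfies $r\to r_\infty$ and $\dot r,\ddot r\to0$.

Put $e=x_1-r$, $v=\dot e$ and $E=(e,v)^T$. The assigned poles are the roots of
$$q(s)=s^2+k_{ad}s+k_{ap},\qquad k_{ap},k_{ad}>0.$$
The control law is
$$u=-k_{ap}e-k_{ad}v-\hat f+\ddot r,\tag{2}$$
so that $q(\partial)e=f-\hat f$, where $\partial=d/dt$. In [1], the estimate $\hat f$ comes from the ESO
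$$\hat f=\xi+\omega x_2,\qquad \dot\xi=-\omega(\hat f+u).\tag{3}$$
For a constant bandwidth $\omega$, the transfer function from $e$ to $\hat f$ is $\omega q(s)/s$. Hence (2) is the PID law with
$$k_p=k_{ap}+\omega k_{ad},\qquad k_d=k_{ad}+\omega,\qquad k_i=\omega k_{ap}.\tag{4}$$

**Definition 1.** An *$N$-state realization* of the formula (4) is the law (2) together with
$$\dot\xi=\mathsf A(\omega)\xi+\mathsf B(\omega)E,\qquad \hat f=\mathsf C(\omega)\xi+\mathsf D(\omega)E,\qquad \xi\in\mathbb R^N,\tag{5}$$
whose transfer function from $e$ to $\hat f$ is $\omega q(s)/s$ for each constant $\omega$. The coefficients are arbitrary locally bounded Borel functions. The state $\xi$ is continuous in time.

**Definition 2.** Let $\omega_0>0$ and $\kappa>1$. A *schedule* is a measurable function $\omega(t)\in[\omega_0,\kappa\omega_0]$. A realization *regulates* under a schedule if $E(t)\to0$ for every $f\in\mathcal F$, every reference and every initial state. It is *safe* on $[\omega_0,\kappa\omega_0]$ if it regulates under every schedule.

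The following one-state realizations play a central role:
$$\Sigma_c:\qquad \hat f=\xi+\omega(v+ce),\qquad \dot\xi=\omega\big(k_{ap}e+(k_{ad}-c)v\big).\tag{6}$$
The member $\Sigma_{k_{ad}}$ is the parallel PID $u=-k_pe-k_dv-\int k_ie\,dt+\ddot r$. The member $\Sigma_0$ is the ESO (3), except for the terms $\omega\dot r$ in $\hat f$ and $-\omega\ddot r$ in $\dot\xi$. Our proofs allow these vanishing terms, so every statement about $\Sigma_0$ also holds for (3).

## 3 Main Results

Let $a=k_{ad}/2$ and $\Delta=a^2-k_{ap}$. Let $S$ solve
$$\ddot S=\Delta S,\qquad S(0)=0,\qquad \dot S(0)=1.$$
Denote by $T_*$ the first positive root of $\dot S(t)=aS(t)\tanh(at)$, and put $\mu_*=k_{ap}\sinh^2(aT_*)$. Define $\kappa_c\in(1,\infty]$ by
$$\frac{(\kappa_c-1)^2}{4\kappa_c}=\begin{cases}\mu_*/q(-c),&q(-c)>0,\\ k_{ap}/|q(-c)|,&q(-c)<0,\end{cases}\tag{7}$$
and by $\kappa_c=\infty$ if $q(-c)=0$.

We say that the loop *diverges* under a schedule if $e$ is unbounded for $h=0$, $r=0$, zero initial state and some smooth $w$ of compact support. By linearity, this $w$ can be taken arbitrarily small.

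### 3.1 The exact tuning limits of the ESO and the PID

**Theorem 1 (Tuning Range).** *Let $0\le c\le k_{ad}$.*

1. *If $\kappa<\kappa_c$, then $\Sigma_c$ is safe on $[\omega_0,\kappa\omega_0]$ for all sufficiently large $\omega_0$.*
2. *If $\kappa>\kappa_c$, there is a smooth periodic $\theta(t)\in[1,\kappa]$ such that the loop with $\Sigma_c$ diverges under $\omega=\omega_0\theta(t)$ for all sufficiently large $\omega_0$.*

Since $q(0)=q(-k_{ad})=k_{ap}$, the ESO and the parallel PID have the same threshold,
$$\kappa_0=\kappa_{k_{ad}}=\exp(k_{ad}T_*).\tag{8}$$
For the usual choice $q(s)=(s+a)^2$, it equals $\exp(2x)=11.016\ldots$, where $x\tanh x=1$.

Thus no lower bound on the bandwidth alone can extend Theorem 1 of [1] to on-line tuning. The destabilizing schedules are even slow on the time scale of the observer, since $|\dot\omega|/\omega^2=O(1/\omega_0)$.

A larger range is available if the rate is limited in one direction. The direction is opposite for the two controllers.

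**Theorem 2 (Tuning Rate).** *For $\beta>0$, consider locally Lipschitz schedules that satisfy*
$$\dot\omega\ge-\beta\omega\ \ \text{for the ESO }\Sigma_0,\qquad \dot\omega\le\beta\omega\ \ \text{for the PID }\Sigma_{k_{ad}}.\tag{9}$$

1. *If $\beta<k_{ad}$, then for every $\kappa$ and all sufficiently large $\omega_0$, each controller regulates under all its schedules (9).*
2. *If $\beta>k_{ad}$, there is a $\kappa$ such that, for all sufficiently large $\omega_0$, each loop diverges under one of its schedules (9).*

### 3.2 A limit for every one-state realization

If $-c$ is a root of $q$, then $\kappa_c=\infty$. If the poles are complex, $\kappa_c$ is largest at $c=a$, halfway between the ESO and the PID. The next theorem shows that no other choice of the coefficients in (5) does better.

**Theorem 3 (Optimal One-State Realization).** *Let $k_{ad}^2<4k_{ap}$ and $\kappa>\kappa_a$. Then there is an $\omega_1$ such that, for every $\omega_0\ge\omega_1$, no one-state realization is safe on $[\omega_0,\kappa\omega_0]$.*

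The realization may depend on $\omega_0$, $\kappa$ and the bounds $L_i$. By Theorem 1, the constant $\kappa_a$ cannot be lowered.

**Remark 1.** In [1], the PID is written with $k_i$ outside the integral. By Lemma 3 below, that form is not safe for any $\kappa>1$.

### 3.3 Unlimited tuning and the least number of states

For a fixed $\lambda>0$, consider the two-state realization
$$\rho=v-\xi_1,\quad \dot\xi_1=\lambda\rho-k_{ap}e-k_{ad}v,\quad \dot\xi_2=\lambda\omega\rho,\quad \hat f=\xi_2+\omega\rho.\tag{10}$$
It consists of the fixed filter $q(s)/(s+\lambda)$ followed by the PI block $\omega(1+\lambda/s)$.

**Theorem 4 (Unlimited Range).** *Let $p$ be the largest modulus of a root of $q$, let $\lambda=k_{ap}/p$, and suppose that*
$$\omega_0>\omega_s:=\frac{p+\lambda}{k_{ad}}\sqrt{\frac{L_1^2}{p^2}+L_2^2}.\tag{11}$$
*Then (10) is safe on $[\omega_0,\kappa\omega_0]$ for every $\kappa$. If the roots of $q$ are real, so is the one-state realization $\Sigma_p$.*

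**Remark 2.** For $h=L_1x_1+L_2x_2$, even a constant bandwidth must exceed $\max\{(L_1-k_{ap})/k_{ad},\,L_2-k_{ad}\}$. For real roots, $\omega_s\le\sqrt5\max\{L_1/k_{ad},L_2\}$. In that case, unlimited tuning costs a factor of at most $\sqrt5$ in bandwidth, asymptotically for large uncertainty.

Now consider a plant of order $n\ge1$,
$$x_1^{(n)}=h(x_1,\dots,x_1^{(n-1)})+w(t)+u.$$
The partial derivatives of $h$ have prescribed bounds, $w$ is as before, $r$ converges, and its first $n$ derivatives tend to zero. Let $q$ be a real monic Hurwitz polynomial of degree $n$, and put
$$E=(e,\dots,e^{(n-1)})^T,\qquad u=r^{(n)}-(q(\partial)-\partial^n)e-\hat f.$$
Definitions 1 and 2 then apply without change.

**Theorem 5 (Least Number of States).** *Let $N(q)$ be the least number of states of a realization that, for some $\omega_0$, is safe on $[\omega_0,\kappa\omega_0]$ for every $\kappa$. Then*
$$N(q)=\begin{cases}1,&\text{if }q\text{ has a real root},\\2,&\text{otherwise}.\end{cases}$$
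*In the second case there are $\kappa$ and $\omega_1$, depending only on $q$, such that no one-state realization is safe on $[\omega_0,\kappa\omega_0]$ for any $\omega_0\ge\omega_1$.*

In particular, one state always suffices for plants of odd order.

## 4 Numerical Examples

The values in this section are rounded evaluations of the formulas of the paper. They are not used in the proofs. The thresholds $\kappa_0$ and $\kappa_a$ depend only on the damping ratio $\zeta=k_{ad}/(2\sqrt{k_{ap}})$.

| $\zeta$ | $1/2$ | $1/\sqrt2$ | $1$ | $2$ |
|---|---|---|---|---|
| ESO or parallel PID | 4.15 | 6.52 | 11.0 | 36.4 |
| Best one-state realization | 4.98 | 11.3 | $\infty$ | $\infty$ |

The simulations of [1] use $k_{ap}=k_{ad}=4$ and $\omega=10$, with plants covered by $L_1=L_2=6$. By [1], every constant $\omega>6$ regulates this class.

Let the bandwidth of the ESO (3) alternate between 10 and 150, holding each value for 0.5 s, and take $f=r=0$. Up to terms carrying the factor $\exp(-75)$, the matrix (A8) below acts on $(e,v)$ over one period as
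$$\begin{pmatrix}0.5323&1.9416\\-0.5379&-1.9293\end{pmatrix}.$$
It has an eigenvalue near $-1.38$. The error therefore grows by about 38% per second, although each of the two bandwidths satisfies the tuning rule of [1].

The realization $\Sigma_2$ has the same PID gains and the same number of states. By Theorem 4, it regulates the whole nonlinear class under every bounded schedule with $\inf\omega>\sqrt{45}\approx6.71$, including this one.

## 5 Conclusion

The PID–ADRC formula fixes a transfer function, but its guarantee of regulation under on-line tuning depends on the realization. At high bandwidth, the ESO and the parallel PID have the range threshold (8) and the one-sided rate threshold $k_{ad}$. Among linear realizations without resets, one state can give an unlimited range exactly when an assigned pole is real, and two states always suffice. The boundary cases $\kappa=\kappa_c$ and $\beta=k_{ad}$ are not decided here, nor is the exact range at a prescribed finite $\omega_0$.

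## Appendix A

Write
$$d=k_{ad}-c,\qquad m=q(-c)=k_{ap}-cd=(c-a)^2-\Delta,\qquad \mu=m\frac{(\kappa-1)^2}{4\kappa}.$$
Then $\kappa<\kappa_c$ is equivalent to $-k_{ap}<\mu<\mu_*$.

Put $f_\infty=h(r_\infty,0)+w(\infty)$ and $F=f-f_\infty$. Then
$$|F|\le L_1|e|+L_2|v|+o(1).$$
Throughout, $o(1)$ is a bounded function of time, independent of the state, that tends to zero. Solutions exist for all time because the closed loops are globally Lipschitz. A periodic linear system is called *unstable* if it has a Floquet multiplier of modulus greater than one.

### A planar system

We first study
$$\dot X=N_{\theta(t)}X,\qquad X=\begin{pmatrix}x\\y\end{pmatrix},\qquad N_\theta=\begin{pmatrix}-c&1/\theta\\-m\theta&-d\end{pmatrix},\qquad \theta(t)\in[1,\kappa].\tag{A1}$$
For $m\ne0$, the substitution
$$(x,y,\theta)\mapsto(y,-m\kappa x,\kappa/\theta)\tag{A2}$$
gives the same system with $c$ and $d$ exchanged.

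We have $\dot S^2-\Delta S^2=1$, so $(\dot S/S)'=-1/S^2$. On the first interval where $S>0$, the ratio $\dot S/S$ thus decreases from $+\infty$ to $-\infty$ or to $\sqrt\Delta<a$. Hence $T_*$ exists and maximizes $S(t)/\cosh(at)$ on that interval. When $\Delta<0$, the function $|S|$ is periodic, so $T_*$ maximizes $|S(t)|/\cosh(at)$ over all $t>0$ in every case. Since $S(T_*)^{-2}=a^2\tanh^2(aT_*)-\Delta$, we obtain
$$\min_{t>0}\frac{\cosh^2(at)}{S(t)^2}=\frac{\cosh^2(aT_*)}{S(T_*)^2}=\mu_*-\Delta>0.\tag{A3}$$

Next, $(N_\theta+aI)^2=\Delta I$ gives
$$\exp(N_\theta t)=\exp(-at)\big[\dot S(t)I+S(t)(N_\theta+aI)\big].$$
Also $\operatorname{tr}[(N_\kappa+aI)(N_1+aI)]=2\Delta-4\mu$. Let $M=\exp(N_\kappa t_2)\exp(N_1t_1)$, $T=(t_1+t_2)/2$ and $\tau=(t_1-t_2)/2$. Then
$$\operatorname{tr}M=\exp(-2aT)\big[2\dot S(2T)-4\mu S(t_1)S(t_2)\big],\qquad \det M=\exp(-4aT).\tag{A4}$$
The identities $\dot S(2T)=1+2\Delta S(T)^2$ and $S(t_1)S(t_2)=S(T)^2-S(\tau)^2$ now yield
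$$\begin{aligned}\det(I+M)&=4\exp(-2aT)\big[\cosh^2(aT)-(\mu-\Delta)S(T)^2+\mu S(\tau)^2\big],\\ \det(I-M)&=4\exp(-2aT)\big[\sinh^2(aT)+(\mu-\Delta)S(T)^2-\mu S(\tau)^2\big].\end{aligned}\tag{A5}$$

**Lemma 1.** *Let $0\le c\le k_{ad}$. If $\kappa>\kappa_c$, some square wave $\theta$ makes (A1) unstable. If $\kappa<\kappa_c$, there are $K,\eta>0$ such that the transition matrix of (A1) has norm at most $K\exp(-\eta(t-s))$ for all $t\ge s$ and all measurable $\theta$.*

**Proof.** If $\mu>\mu_*$, take $t_1=t_2=T_*$. Then $\det(I+M)<0$ by (A3) and (A5), so $M$ has an eigenvalue below $-1$. If $\mu<-k_{ap}$, take $t_1=t_2=T$ small. The second bracket in (A5) is $(k_{ap}+\mu)T^2+O(T^4)<0$, so $M$ has an eigenvalue above $1$.

Now let $\kappa<\kappa_c$. If $m=0$, then $c,d>0$ and (A1) is triangular, so the bound is immediate. If $m<0$, the function $V=|m|\kappa x^2+y^2$ satisfies
$$\tfrac12\dot V\le-c|m|\kappa x^2+|m|(\kappa+1)|xy|-dy^2.$$
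The right side is negative definite when $|m|(\kappa+1)^2<4\kappa cd$, which is the condition $|\mu|<k_{ap}$.

It remains to treat $m>0$. By (A2), we may assume $d\ge c$. By (A3), we may enlarge $\kappa$ so that $\max\{0,\Delta\}<\mu<\mu_*$.

*Step 1: the extreme directions.* Direct calculation gives
$$\det(N_\alpha X,N_\theta X)=\frac{\alpha-\theta}{\alpha\theta}\,Q_{\alpha\theta},\qquad Q_{\alpha\theta}=(dy^2+m\alpha xy)+\theta m(xy-c\alpha x^2).$$
The form $Q_{\alpha\theta}$ is symmetric in $\alpha$ and $\theta$. If $xy>c\alpha x^2$, it is positive for every $\theta>0$. Otherwise it is nonincreasing in $\theta$. Put $Q=Q_{1\kappa}$. For $\theta\in[1,\kappa]$, it follows that $Q\ge0$ implies $Q_{1\theta}\ge0$, and $Q\le0$ implies $Q_{\kappa\theta}\le0$.

Choose $\alpha(X)=1$ where $Q\ge0$ and $\alpha(X)=\kappa$ elsewhere. Then
$$\det(N_{\alpha(X)}X,N_\theta X)\le0\qquad\text{for all }\theta\in[1,\kappa].\tag{A6}$$
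The form $Q$ is indefinite, since its discriminant is $m^2(1+\kappa)^2+4cdm\kappa>0$.

*Step 2: rotation.* Let $\varphi$ be the clockwise polar angle. For $|X|=1$, the angular and radial speeds are
$$\Omega_\theta=m\theta x^2+(d-c)xy+y^2/\theta,\qquad R_\theta=X^TN_\theta X.$$
We claim that $\Omega_1>0$ where $Q\ge0$, and $\Omega_\kappa>0$ where $Q\le0$. This is clear if $x=0$. It is also clear if $\Delta<0$, since the forms $\Omega_\theta$ are then positive definite.

Otherwise, write $\Omega_1(1,z)=(z+z_1)(z+z_2)$ with $0<z_1\le z_2$. The condition $\mu>\Delta$ says that $\kappa>z_2/z_1$. For $\{i,j\}=\{1,2\}$,
$$Q(1,-z_i)=(c+z_i)z_i(z_i-\kappa z_j)<0,\qquad Q(1,-\kappa z_1)=\kappa(c+z_1)z_1(\kappa z_1-z_2)>0.$$
As $Q(1,\cdot)$ is convex, it is negative on $[-z_2,-z_1]$ and positive on $[-\kappa z_2,-\kappa z_1]$. These are the sets where $\Omega_1\le0$ and $\Omega_\kappa\le0$, respectively. The claim follows.

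*Step 3: a half turn contracts.* Put $\psi(\varphi)=R_{\alpha(X)}/\Omega_{\alpha(X)}$. This function is $\pi$-periodic. It is continuous because $N_1X$ and $N_\kappa X$ are parallel where $Q=0$.

Under the feedback $\theta=\alpha(X)$, start at a point $X_0$ where the motion enters a sector $Q>0$. After times $t_1$ and $t_2$ in two successive sectors, it reaches $-GX_0$, where $\ln G=\int_0^\pi\psi$. Hence $-G$ is an eigenvalue of $M$, and
$$\det(I+M)=(1-G)\big(1-\exp(-4aT)/G\big).$$
The left side is positive by (A3) and (A5). If $G\ge1$, the right side would be nonpositive. Thus $\int_0^\pi\psi<0$.

*Step 4: uniform decay.* Inequality (A6) says that $R_\theta\le\psi\Omega_\theta$. At a point of equality, $N_\theta X=\nu N_\alpha X$ with $\alpha=\alpha(X)$, where $\nu$ is a real eigenvalue of $N_\alpha^{-1}N_\theta$. This matrix has determinant $1$ and trace
$$\big[2cd+m(\alpha/\theta+\theta/\alpha)\big]/k_{ap}>0.$$
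Therefore $\nu>0$, and $\Omega_\theta>0$ at every point of equality. By compactness, there are $\delta,\eta>0$ such that
$$R_\theta\le(\psi+\delta)\Omega_\theta-\eta\ \ \text{for all }\varphi,\theta,\qquad \int_0^\pi(\psi+\delta)\le0.$$
Along any nonzero solution of (A1), this gives
$$\ln\frac{|X(t)|}{|X(s)|}\le-\eta(t-s)+\int_{\varphi(s)}^{\varphi(t)}(\psi+\delta)\,d\varphi.$$
Since $\Omega_\theta>0$ on both axes, $\varphi(t)\ge\varphi(s)-\pi/2$. The last integral is therefore bounded above by a constant. ∎

### Reduction to the planar system

Given a schedule, define the filtered bandwidth $\hat\omega$ by
$$\dot{\hat\omega}=\hat\omega(\omega-\hat\omega),\qquad \hat\omega(0)=\omega(0).$$
Put $\theta=\omega/\omega_0$ and $\vartheta=\hat\omega/\omega_0$. Both take values in $[1,\kappa]$.

**Lemma 2.** *Fix $c$ and $\kappa$.*

1. *Given $K,\eta>0$, the following holds for all sufficiently large $\omega_0$. If the transition matrix of $\dot X=N_{\vartheta(t)}X$ has norm at most $K\exp(-\eta(t-s))$, then $\Sigma_c$ regulates under that schedule.*
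2. *If a fixed smooth periodic $\theta$ makes (A1) unstable, then the loop with $\Sigma_c$ diverges under $\omega_0\theta$ for all sufficiently large $\omega_0$.*

**Proof.** Put $\varepsilon=1/\omega_0$, $\sigma=v+ce$ and $y=\varepsilon(f_\infty-\xi)$. The closed loop is
$$\dot e=-ce+\sigma,\qquad \dot y=-\theta(me+d\sigma),\qquad \dot\sigma=\frac{y-\theta\sigma}{\varepsilon}+F-me-d\sigma.$$
For the ESO (3), the last two equations have additional $o(1)$ terms. Introduce
$$z=\sigma-y/\vartheta,\qquad Y=y+\varepsilon\big(me\ln\vartheta-dy/\vartheta\big).$$
For small $\varepsilon$, this change of variables and its inverse are bounded uniformly in the schedule. The filter satisfies
$$\varepsilon(\ln\vartheta)'=\theta-\vartheta,\qquad \varepsilon(1/\vartheta)'=1-\theta/\vartheta.$$
Consequently,
$$\begin{aligned}\dot e&=-ce+y/\vartheta+z,\\ \dot Y&=-m\vartheta e-dy-d\theta z+\varepsilon\big(m\dot e\ln\vartheta-d\dot y/\vartheta\big),\\ \dot z&=-\omega z+F+(\theta/\vartheta-1)(me+d\sigma).\end{aligned}$$
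With $X=(e,Y)^T$, we obtain
$$|\dot X-N_\vartheta X|\le C(\varepsilon|X|+|z|)+o(1),\qquad |\dot z+\omega z|\le C(|X|+|z|)+o(1),\tag{A7}$$
where $C$ is independent of $\varepsilon$, of the schedule and of $f$.

(1) Variation of constants gives majorants $U_1\ge|X|$ and $U_2\ge|z|$ with
$$\dot U_1\le-\eta U_1+KC(\varepsilon U_1+U_2)+o(1),\qquad \dot U_2\le-U_2/\varepsilon+C(U_1+U_2)+o(1).$$
For small $\varepsilon$, the sum $U=U_1+\sqrt\varepsilon\,U_2$ satisfies $\dot U\le-\eta U/2+o(1)$. Hence $U\to0$ and $E\to0$.

(2) Take $f=r=0$, so that the $o(1)$ terms vanish. Since $\theta$ is Lipschitz, $\vartheta-\theta=O(\varepsilon)$. Over one period, (A7) and Gronwall's inequality bound $|X|+|z|$ uniformly in $\varepsilon$. Then $|z(t)|\le|z(0)|\exp(-t/\varepsilon)+O(\varepsilon)$, and $X$ converges to the solution of (A1).

In the coordinates $(e,y,\sigma-y/\theta(0))$, the monodromy matrix thus tends to $\operatorname{diag}(M_\theta,0)$, where $M_\theta$ is that of (A1). The loop is therefore unstable for small $\varepsilon$. A nonzero Floquet solution cannot have $e\equiv0$, since this forces $\xi\equiv0$. So there is a real solution $(e_*,\xi_*)$ with $e_*$ unbounded.

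To reach this solution from rest, choose a smooth $e$ that vanishes near $t=0$ and equals $e_*$ after one period. Put $\xi(t)=\int_0^t\omega(k_{ap}e+d\dot e)$. Adding to $e$ a bump $\phi$ supported inside the first period changes the later values of $\xi$ by $\int(k_{ap}\omega-d\dot\omega)\phi$. This can be any real number, because $k_{ap}\omega-d\dot\omega$ has positive mean. We can therefore arrange $\xi=\xi_*$ after one period. Then $w=q(\partial)e+\hat f$ is smooth, has compact support, and produces this motion. ∎

### Proof of Theorem 1

Part 1 follows from Lemma 1, applied to $\vartheta$, and Lemma 2(1).

For part 2, mollify the square wave of Lemma 1. The monodromy matrix is continuous under $L^1$ convergence of $\theta$, so a smooth periodic $\theta$ still makes (A1) unstable. Apply Lemma 2(2). ∎

### Proof of Theorem 2

(1) The function $\chi=\dot\vartheta/\vartheta=\omega-\hat\omega$ satisfies $\dot\chi=\dot\omega-\hat\omega\chi$ and $\chi(0)=0$. Fix $\beta_1\in(\beta,k_{ad})$.

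If $\dot\omega\ge-\beta\omega$, then $\dot\chi\ge-\beta\chi>0$ whenever $\chi\le-\beta$. Hence $\chi\ge-\beta$. If $\dot\omega\le\beta\omega$, then $\dot\chi\le\beta\hat\omega-(\hat\omega-\beta)\chi$. Hence $\chi\le\beta\omega_0/(\omega_0-\beta)\le\beta_1$ for large $\omega_0$.

By (A2), both cases reduce to the planar system with $c=0$, $d=k_{ad}$, $m=k_{ap}$ and $\dot\vartheta/\vartheta\ge-\beta_1$. For $V=mx^2+y^2/\vartheta^2+\delta xy$ with $\delta>0$,
$$\dot V\le-2(d-\beta_1)y^2/\kappa^2+\delta(y^2-mx^2-dxy).$$
For small $\delta$, the function $V$ is positive definite and the right side is negative definite, uniformly in the schedule. Lemma 2(1) applies.

(2) By (A2), it suffices to destabilize (A1) for $c=0$. Choose $\beta_2\in(k_{ad},\beta)$ such that $\delta=(\beta_2-k_{ad})/2$ satisfies $\delta^2<k_{ap}$. Put $T=\pi/\sqrt{k_{ap}-\delta^2}$ and $\kappa=\exp(\beta_2T)$. Let $\theta(t)=\kappa\exp(-\beta_2t)$ on $[0,T)$, extended periodically.

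On $(0,T)$, system (A1) becomes $\ddot x-2\delta\dot x+k_{ap}x=0$ with $y=\theta\dot x$. It maps $(1,0)$ to $(-\exp(\delta T),0)$, so it is unstable. A slight mollification of $\ln\theta$ preserves the range, the inequality $\dot\theta\ge-\beta\theta$ and the instability. Apply Lemma 2(2). ∎

### Arbitrary one-state realizations

The plant now has any order $n$. Let $A$ be the companion matrix of $q$ and $b=(0,\dots,0,1)^T$, so that $\dot E=AE+b(f-\hat f)$. For a row vector $\ell$ and times $t_1,t_2>0$, define
$$\mathcal M=\Phi_\kappa(t_2)\,J_+\,\Phi_1(t_1)\,J_-,\tag{A8}$$
where
$$J_\pm=\begin{pmatrix}I&0\\ \pm(\kappa-1)\ell&1\end{pmatrix},\qquad \Phi_\theta(t)=\exp\left[t\begin{pmatrix}A&-\omega_0b\\0&-\theta\omega_0\end{pmatrix}\right].$$

**Lemma 3.** *Suppose that a one-state realization is safe on $[\omega_0,\kappa\omega_0]$. Then $\mathsf C(\omega_0)=\mathsf C(\kappa\omega_0)$. Moreover, there is an $\ell$ with $\ell b=1$ such that $\mathcal M$ has spectral radius at most one for all $t_1,t_2>0$.*

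**Proof.** The transfer function $\omega q(s)/s$ has a pole at zero and leading term $\omega s^{n-1}$. This forces $\mathsf A=0$, $\mathsf C\ne0$ and $\mathsf Db=\omega$. While $\omega$ is constant, the same transfer function identity gives
$$\dot{\hat f}=\omega q(\partial)e=\omega(f-\hat f).$$

Take $r=0$ and $f\equiv L_3$. Let $\omega=\omega_0$ on $[k,k+1)$ for even $k$, and $\omega=\kappa\omega_0$ there for odd $k$. Safety gives $E\to0$, and hence $\dot\xi\to0$. Integrating the equation for $E$ over these intervals shows that
$$\xi(2j)\to L_3/\mathsf C(\omega_0),\qquad \xi(2j+1)\to L_3/\mathsf C(\kappa\omega_0).$$
Since $\dot\xi\to0$, the two limits agree. This proves the first assertion.

At a switch between the two values, $\hat f$ therefore jumps by $\pm(\kappa-1)\omega_0\ell E$, where
$$\ell=\frac{\mathsf D(\kappa\omega_0)-\mathsf D(\omega_0)}{(\kappa-1)\omega_0},\qquad \ell b=1.$$
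Now take $f=0$, and hold the low and high values for times $t_1$ and $t_2$. In the coordinates $(E,\hat f/\omega_0)$, the monodromy matrix is $\mathcal M$. A nonzero Floquet solution has $E\not\equiv0$. An eigenvalue of modulus greater than one would thus make $E$ unbounded, contrary to safety. ∎

As $\omega_0\to\infty$, for fixed $t>0$,
$$\Phi_\theta(t)\to\begin{pmatrix}\exp(At)&-\exp(At)b/\theta\\0&0\end{pmatrix}.$$
Hence $\mathcal M$ tends to a matrix with zero last row and upper left block
$$M_\ell=\exp(At_2)\big[I-(1-\kappa^{-1})b\ell\big]\exp(At_1)\big[I+(\kappa-1)b\ell\big].$$
Put $g(t)=\ell\exp(At)b$. For $\ell b=1$, we have $\det M_\ell=\det\exp(A(t_1+t_2))$ and
$$\operatorname{tr}M_\ell=\operatorname{tr}\exp(A(t_1+t_2))+\frac{(\kappa-1)^2}{\kappa}\big[g(t_1+t_2)-g(t_1)g(t_2)\big].\tag{A9}$$

### Proof of Theorem 3

Here $\ell=(c,1)$, where $c$ is an arbitrary real number that may depend on $\omega_0$. We have $g(t)=\exp(-at)[\dot S(t)+(c-a)S(t)]$. The bracket in (A9) therefore equals
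$$-q(-c)\exp(-a(t_1+t_2))S(t_1)S(t_2).$$
So $M_\ell$ has the trace and determinant in (A4).

Take $t_1=t_2=T_*$. By (A3) and (A5), for each fixed $c$,
$$\lim_{\omega_0\to\infty}\det(I+\mathcal M)=4\exp(-2aT_*)S(T_*)^2\Big[\mu_*-\frac{(\kappa-1)^2}{4\kappa}\big((c-a)^2-\Delta\big)\Big].$$
Since $\Delta<0$ and $\kappa>\kappa_a$, this limit is at most $-\eta(1+c^2)$ for some $\eta>0$ and all real $c$.

The parameter $c$ enters each of $J_+$ and $J_-$ through a matrix of rank one. Hence $\det(I+\mathcal M)$ is a polynomial in $c$ of degree at most two. Pointwise convergence then implies convergence of its coefficients.

Thus there is an $\omega_1$ such that $\det(I+\mathcal M)<0$ for all $\omega_0\ge\omega_1$ and all real $c$ simultaneously. Then $\mathcal M$ has an eigenvalue below $-1$, and Lemma 3 excludes safety. ∎

### Proof of Theorem 4

For (10), we have $\dot\rho+\lambda\rho=q(\partial)e=f-\hat f$. If $q=(s+p)(s+\lambda)$, then $\Sigma_p$ satisfies this equation and the last two equations of (10), with $\rho=v+pe$ and $\xi_2=\xi$.

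In both cases, put $y=\xi_2+\lambda\rho-f_\infty$ and $Z=E-b\rho$. Then
$$\dot y=\lambda(F-y),\qquad \dot\rho=-\omega\rho+F-y,\qquad \dot Z=AZ+(A+\lambda I)b\rho.$$
Since $\omega\ge\omega_0$,
$$\frac{d}{dt}\frac{y^2}{\lambda}=F^2-y^2-(F-y)^2,\qquad \frac{d}{dt}(\omega_0\rho^2)\le-\omega_0^2\rho^2+(F-y)^2.\tag{A10}$$

Let $W=\operatorname{diag}(p,1)$ and $\Lambda=(L_1^2/p^2+L_2^2)^{1/2}$, so that $|F|\le\Lambda|WE|+o(1)$. The transfer function from $\rho$ to $WE$ is $(s+\lambda)W(sI-A)^{-1}b$. Its $H_\infty$ norm is
$$\Gamma=\sup_{\nu\in\mathbb R}\frac{\sqrt{(p^2+\nu^2)(\lambda^2+\nu^2)}}{|q(i\nu)|}=\frac{p+\lambda}{k_{ad}}.$$
Indeed, for real roots the quotient is identically one. For complex roots, $p=\lambda=\sqrt{k_{ap}}$ and $|q(i\nu)|\ge k_{ad}(p^2+\nu^2)/(2p)$, with equality at $\nu=p$.

Thus $\omega_s=\Lambda\Gamma$. Choose $\Lambda_1>\Lambda$ and $\Gamma_1>\Gamma$ with $\Lambda_1\Gamma_1<\omega_0$. Because $A$ is Hurwitz and $\Gamma<\Gamma_1$, the strict bounded real lemma [16] gives $P>0$ and $\eta>0$ such that
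$$\frac{d}{dt}Z^TPZ\le\Gamma_1^2\rho^2-|WE|^2-\eta|Z|^2.$$
Young's inequality gives $F^2\le\Lambda_1^2|WE|^2+o(1)$. By (A10), the function $V=\Lambda_1^2Z^TPZ+y^2/\lambda+\omega_0\rho^2$ satisfies
$$\dot V\le-\eta\Lambda_1^2|Z|^2-y^2-(\omega_0^2-\Lambda_1^2\Gamma_1^2)\rho^2+o(1).$$
Hence $V\to0$ and $E\to0$. No constant in this estimate depends on $\kappa$. ∎

### Proof of Theorem 5

*Upper bounds.* Take $\hat f=\xi_2+\omega\rho$ and $\dot\xi_2=\lambda\omega\rho$. If $q$ has a real root $-\lambda$, let $\rho=q_1(\partial)e$, where $q=(s+\lambda)q_1$. This uses one state. Otherwise, take any $\lambda>0$ and
$$\rho=e^{(n-1)}-\xi_1,\qquad \dot\xi_1=\lambda\rho-(q(\partial)-\partial^n)e.$$
This uses two states.

In both cases $\dot\rho+\lambda\rho=q(\partial)e$, so these are realizations. The proof of Theorem 4 applies with $W=I$, a common Lipschitz constant $\Lambda$ for the functions $h$, and
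$$\Gamma=\|(s+\lambda)(sI-A)^{-1}b\|_\infty<\infty.$$
It gives safety for every $\kappa$ once $\omega_0>\Lambda\Gamma$.

*Lower bounds.* At least one state is needed, because $q(s)/s$ has a pole. Suppose that $q$ has no real root. For an arbitrary real row vector $\ell$, with $g(t)=\ell\exp(At)b$, consider the quadratic forms
$$H_{t_1,t_2}(\ell)=g(0)g(t_1+t_2)-g(t_1)g(t_2),\qquad t_1,t_2>0.$$

These forms have no common zero other than $\ell=0$. Indeed, suppose that they all vanish at $\ell$. If $g(0)\ne0$, then $g/g(0)$ is continuous and multiplicative, so it equals $\exp(\nu t)$ for a real $\nu$. Since $q(\partial)g=0$, this would give $q(\nu)=0$. Therefore $g(0)=0$. Then $g\equiv0$, and controllability of $(A,b)$ gives $\ell=0$.

By compactness of the unit sphere, there are $\eta>0$ and a finite set $\mathcal T$ of pairs $(t_1,t_2)$ such that
$$\max_{\mathcal T}|H_{t_1,t_2}(\ell)|\ge\eta|\ell|^2\qquad\text{for all }\ell.$$
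Choose $\kappa$ so that
$$\eta\frac{(\kappa-1)^2}{\kappa}\ge n+3+\max_{\mathcal T}\big|\operatorname{tr}\exp(A(t_1+t_2))\big|.$$
If $\ell b=1$, then $g(0)=1$ and $|\ell|\ge1$. By (A9), some pair in $\mathcal T$ gives $|\operatorname{tr}M_\ell|\ge(n+3)|\ell|^2$.

The matrices $\Phi_\theta$ do not depend on $\ell$, and $\|J_\pm\|\le\kappa|\ell|$. Hence there is an $\omega_1$, independent of $\ell$, such that
$$|\operatorname{tr}\mathcal M-\operatorname{tr}M_\ell|\le|\ell|^2$$
for all $\omega_0\ge\omega_1$ and all pairs in $\mathcal T$.

For every $\ell$ with $\ell b=1$, some pair therefore gives $|\operatorname{tr}\mathcal M|\ge n+2$. As $\mathcal M$ has size $n+1$, its spectral radius exceeds one. By Lemma 3, no one-state realization is safe on $[\omega_0,\kappa\omega_0]$ when $\omega_0\ge\omega_1$.

Finally, a realization that is safe for every ratio above some bandwidth would be safe on one of these intervals. Thus $N(q)=2$. ∎
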